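# EquiPCA: Worst-Case Optimal Hyperbolic Dimensionality Reduction via Base-Point-Independent Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns projections from $\mathbb H^d$ to $\mathbb H^K$ for Principal Component Analysis (PCA). The main theorem of HoroPCA (Chami, Gu, Nguyen and Ré) says that projections defined by $K$ ideal directions give distances that do not depend on a base point. It does not say how much of the data survives. We strengthen it in three ways. (1) Base point independence holds for any $K$ independent directions, ideal or not. (2) For all $d\ge12$ and $K<d$, every dataset has such a projection that explains at least a fraction $K/d$ of its variance, which is exactly the Euclidean guarantee. (3) For $K\ge 2$, the same random construction shortens each distance by an additive amount bounded by an explicit law. Both bounds are optimal, including their constants, among all non-expanding maps. The new directions are needed: for $K\le5$ and large $d$, there are datasets on which no horospherical projection reaches $K/d$.

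## 1 Introduction

Hierarchical data is often embedded in hyperbolic space, and compressing or visualizing these embeddings calls for an analog of PCA. The projections used by Euclidean PCA have three useful properties:

1. Projected distances depend on the **directions** of the target subspace and not on its location.
2. Distances **never increase**.
3. On every dataset, the best $K$ directions explain at least a fraction $K/d$ of the **variance**.

Chami et al. [1] obtained the first two properties in hyperbolic space by taking ideal points as directions and projecting along horospheres. Their main theorem [1, Theorem 4.1] is the first property. They give no analog of the third, and we show that it fails for their projections. Their first component can explain an arbitrarily small fraction of the variance, even in the plane.

Here we enlarge the set of directions and recover all three properties. We call the resulting method EquiPCA.

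1. We allow every nonzero vector of Minkowski space as a direction. Base point independence and non-expansion extend to this setting, with [1, Theorem 4.1] as the case of null vectors (Theorem 4.1(i)).
2. We show that suitably sampled *ultra-ideal* directions explain a fraction $K/d$ of the variance whenever $d\ge2K+2$ or $K\ge6$. This covers every $K$ once $d\ge12$, with no assumption on the data. The same directions satisfy an additive bound on each distance (Theorem 4.1(ii), (iii)).
3. We prove that no non-expanding map has a better guarantee of either kind, even if it is fitted to the data, and that ideal directions do not suffice (Section 5).

The best variance guarantee that we can deduce from earlier work is $(K-1)/(d-1)$ (Section 6). It is zero for one component and about half the optimum for two.

## 2 Background

We first fix a model of hyperbolic space, then recall horospherical projections and the quantities to be bounded. Throughout, $1\le K<d$.

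### 2.1 The Hyperboloid Model

Write vectors of $\mathbb R^{1,d}$ as $x=(x_0,\bar x)$, and let $[x,y]=x_0y_0-\bar x\cdot\bar y$. Then
$$\mathbb H^d=\{x:[x,x]=1,\ x_0>0\},\qquad \cosh d_{\mathbb H}(x,y)=[x,y].$$
A vector $v$ is *timelike* if $[v,v]>0$, and *future* if $v_0>0$. The form is negative definite on the orthogonal complement of a timelike vector. If $n\ne0$ and $[n,n]\ge0$, then $[\cdot,n]$ has a constant nonzero sign on future timelike vectors. Timelike vectors satisfy the reverse Cauchy–Schwarz inequality $[v,w]^2\ge[v,v][w,w]$.

**Coordinates.** The origin is $o=(1,0)$. To *choose an origin* is to move a given point to $o$ by an isometry. Polar coordinates are defined by $x=(\cosh r_x,\sinh r_x\,\omega_x)$ with $|\omega_x|=1$. The logarithm $x\mapsto r_x\omega_x$ is non-expanding. In the Klein coordinates $k_x=\bar x/x_0=\tanh r_x\,\omega_x$, geodesics are chords of the unit ball.

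### 2.2 Horospherical Projections

An ideal point $p\in\mathbb S^{d-1}$ has the Busemann function $B_p(x)=\log[x,(1,p)]$. Given a base point $b$ and independent ideal points $p_1,\dots,p_K$, the horospherical projection sends $x$ to the point of the geodesic hull of $b,p_1,\dots,p_K$ that has the same values of $B_{p_1},\dots,B_{p_K}$. For $K\ge2$, the hull of $p_1,\dots,p_K$ cuts the target in two, and the point is taken in the half containing $b$ [1, Theorem A.4].

### 2.3 Variance and Loss

A *dataset* $S$ is a finite multiset with at least two distinct points. We use the variance objective of [1]:
$$\sigma^2(S)=\frac1{|S|^2}\sum_{x,y\in S}d_{\mathbb H}(x,y)^2 .$$
The *loss* of a non-expanding map $f$ on a pair of points is
$$\operatorname{loss}_f(x,y)=d_{\mathbb H}(x,y)-d_{\mathbb H}(f(x),f(y)).$$
For $K\ge2$, we write $\beta$ for a random variable with law $\operatorname{Beta}(\frac{K-1}2,\frac{d-K}2)$. This is the law of the squared length of the projection of a unit vector in $\mathbb R^{d-1}$ onto a uniformly random $(K-1)$-dimensional subspace.

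## 3 Generalizing Horospherical Projections

We now extend directions (Section 3.1) and projections (Section 3.2), and single out the projections that achieve our bounds (Section 3.3).

### 3.1 Directions and Coordinates

A *direction* is a nonzero vector $v\in\mathbb R^{1,d}$, and the *coordinate* of $x$ along it is $[x,v]$. Up to scaling there are three kinds.

| Direction | Coordinate $[x,v]$ | Level sets |
|---|---|---|
| Interior, $v\in\mathbb H^d$ | $\cosh d_{\mathbb H}(x,v)$ | Spheres |
| Ideal, $v=(1,p)$ | $e^{B_p(x)}$ | Horospheres |
| Ultra-ideal, $[v,v]=-1$ | $\sinh$ of the signed distance to $v^\perp\cap\mathbb H^d$ | Equidistant hypersurfaces |

Let $V$ be the span of $K$ linearly independent directions. The points with the same coordinates as $x$ form the *fiber*
$$F_V(x)=\{z\in\mathbb H^d:[z,v]=[x,v]\text{ for all }v\in V\}.$$

### 3.2 Projections via Fibers

Fix a base point $b\in\mathbb H^d\setminus V$. The space $U=V+\mathbb Rb$ contains a timelike vector. Hence it is nondegenerate, and $M=U\cap\mathbb H^d$ is a totally geodesic copy of $\mathbb H^K$. Let $n$ span the line $U\cap V^\perp$. Then $V=U\cap n^\perp$, so we can choose the sign of $n$ to have $[b,n]>0$. Put
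$$M^+=\{z\in M:[z,n]\ge0\}.$$
This is all of $M$ if $[n,n]\ge0$. Otherwise it is the half of $M$ that is bounded by $V\cap\mathbb H^d$ and contains $b$.

**Proposition 3.1.** *Every fiber $F_V(x)$ meets $M^+$ in exactly one point.*

The proof is in Appendix A. We denote this point by $\pi_{b,V}(x)$. If $V$ is spanned by $(1,p_1),\dots,(1,p_K)$, then $\pi_{b,V}$ is the horospherical projection of Section 2.2.

### 3.3 Equidistant Projections

Let $L\subset\mathbb R^d$ be a $K$-dimensional subspace, with orthogonal projection $P$. All directions in $V=\{0\}\times L$ are ultra-ideal. With $b=o$ we obtain the *equidistant projection*
$$\pi_L(x)=\Big(\sqrt{1+|P\bar x|^2},\ P\bar x\Big).\tag{1}$$
From now on $L$ is uniformly random.

## 4 EquiPCA

Given a dataset $S$, EquiPCA seeks a $K$-dimensional subspace $V\subset\mathbb R^{1,d}$ that makes $\sigma^2(\pi_{b,V}(S))$ as large as possible. Our main theorem shows that this objective depends only on $V$, and bounds what random directions already achieve.

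**Theorem 4.1.** *Let $1\le K<d$.*

**(i) Base point independence.** *For every $K$-dimensional subspace $V\subset\mathbb R^{1,d}$, every $b\in\mathbb H^d\setminus V$ and all $x,y\in\mathbb H^d$,*
$$d_{\mathbb H}\big(\pi_{b,V}(x),\pi_{b,V}(y)\big)=\min_{z\in F_V(x),\ w\in F_V(y)}d_{\mathbb H}(z,w).$$
*In particular, projected distances do not depend on $b$, and $\pi_{b,V}$ is non-expanding.*

**(ii) Explained variance.** *Suppose that $d\ge2K+2$ or $K\ge6$. For every dataset $S$ there is a choice of origin for which*
$$\mathbb E\,\sigma^2(\pi_L(S))\ge\frac Kd\,\sigma^2(S).$$
*Hence some $V$ explains at least a fraction $K/d$ of the variance, for every base point.*

**(iii) Individual distances.** *Suppose that $K\ge2$. For every choice of origin, all $x,y\in\mathbb H^d$ and every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,\Phi\big(\operatorname{loss}_{\pi_L}(x,y)\big)\le\mathbb E\,\Phi\big(\log(1/\beta)\big).$$

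Part (i) is proved in Appendix A, and parts (ii) and (iii) in Appendix B.

Taking $\Phi(s)=s$ bounds the expected loss by $\psi(\frac{d-1}2)-\psi(\frac{K-1}2)$, where $\psi$ is the digamma function. This holds however far the two points are from each other and from the origin.

**The role of the origin.** The origin in (ii) is a weighted center of the data, and it serves only to sample $V$. By (i), any base point can be used afterwards. For $K\ge2$, the spans of ideal directions are exactly the subspaces containing a timelike vector. These form an open subset of the Grassmannian, so the search space of EquiPCA has the same dimension as the family of such spans.

**Remark 4.2.** The hypothesis of (ii) omits the twenty pairs with $K\le5$ and $K<d\le2K+1$. For these we prove only the fraction $(K-1)/(d-1)$; see (3). Also, (ii) concerns $K$ directions chosen together. We make no claim about greedy selection.

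## 5 Optimality

We compare Theorem 4.1 first with all non-expanding maps, and then with horospherical projections.

### 5.1 Arbitrary Non-Expanding Maps

**Theorem 5.1.** *Let $1\le K<d$.*

**(i)** *For every $\varepsilon>0$ there is a dataset $S\subset\mathbb H^d$ such that every non-expanding $f:\mathbb H^d\to\mathbb H^K$ satisfies $\sigma^2(f(S))\le(K/d+\varepsilon)\,\sigma^2(S)$.*

**(ii)** *Let $K\ge2$, let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and left-continuous, and let $c<\mathbb E\,\Phi(\log(1/\beta))$. There is a finitely supported probability distribution $\lambda$ on pairs of points such that every non-expanding $f:\mathbb H^d\to\mathbb H^K$ satisfies*
$$\mathbb E_{(x,y)\sim\lambda}\,\Phi(\operatorname{loss}_f(x,y))>c.$$

Averaging (ii) over $f$ shows that no random non-expanding map improves on Theorem 4.1(iii) for any moment or tail probability of the loss. Thus, when $d\ge12$ and $K\ge2$, a single distribution of base-point-independent projections is worst-case optimal for all these criteria and for the variance.

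### 5.2 Horospherical Projections

**Theorem 5.2.** *Let $\alpha(K,d)$ be the infimum, over datasets $S\subset\mathbb H^d$, of $\sup_\pi\sigma^2(\pi(S))/\sigma^2(S)$, where $\pi$ ranges over horospherical projections with $K$ ideal points.*

**(i)** *For every $d\ge2$, we have $\alpha(1,d)=0$.*

**(ii)** *For $2\le K\le5$, we have $\limsup_{d\to\infty}d\,\alpha(K,d)<K$. For $K=2$ this upper limit is less than $1.74$.*

Both theorems are proved in Appendix C.

## 6 Related Work

**PCA in hyperbolic geometry.** The closest work is HoroPCA [1], from which we take the variance objective and the principle of projecting while preserving coordinates. Later methods include nested hyperbolic spaces [2] and Space Form PCA [3]. They fit a submanifold to the data by minimizing a reconstruction cost, which [3] does exactly through an eigenvalue problem. We know of no worst-case bound on the fraction of variance that they explain.

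**Random projections.** Benjamini and Makarychev [4] apply a Euclidean projection to the horizontal coordinates of the half-space model, and Deng et al. [5] sharpen the analysis. With a uniformly random orthogonal projection, [5, Lemma 13] implies the variance fraction $(K-1)/(d-1)$. The half-space distance formula shows that this map also satisfies the bound in Theorem 4.1(iii). What is new about that bound is its exact optimality, and that it can be attained together with $K/d$.

The radial-angular projection of Liu et al. [6] has a Johnson–Lindenstrauss guarantee for separated points of bounded radius. It can expand distances, so it lies outside our comparison. In Euclidean space, Naor [7] and Skorski [8] show that scaled random orthogonal projections have the best success probability among random linear maps.

**Origins of the constructions.** The three signs of $[n,n]$ in Section 3.2 correspond to the classical warped product decompositions of hyperbolic space [9]. Theorem 4.1(i) is elementary from that viewpoint, and the main contribution here is the sharp bounds that the larger family allows. Signed distances to hyperplanes are used as coordinates in [10]. Maps of the form (1), with a general matrix in place of $P$, appear in neural network layers [11] and as a baseline in [6].

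Keeping only the linear part of a nonlinear map, as in Appendix B.3, is a device familiar from Rietz's proof of Grothendieck's inequality [12]. The boundary limits in Lemma C.1 are of Julia type; see [13] for non-expanding self-maps of Gromov hyperbolic spaces.

## 7 Conclusion

Base point independence holds for all directions in Minkowski space. With ultra-ideal directions, hyperbolic PCA has the same worst-case explained variance as Euclidean PCA in every dimension $d\ge12$, and its additive loss is the least possible for a non-expanding map. The optimal variance fraction in the twenty remaining cases and guarantees for greedy selection are left open.

## References

1. I. Chami, A. Gu, D. Nguyen, C. Ré. HoroPCA: Hyperbolic dimensionality reduction via horospherical projections. ICML 2021. arXiv:2106.03306.
2. X. Fan, C.-H. Yang, B. Vemuri. Nested hyperbolic spaces for dimensionality reduction and hyperbolic NN design. CVPR 2022.
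3. P. Tabaghi, M. Khanzadeh, Y. Wang, S. Mirarab. Principal component analysis in space forms. arXiv:2301.02750.
4. I. Benjamini, Y. Makarychev. Dimension reduction for the hyperbolic space. arXiv:0710.1343.
5. C. Deng, J. Gao, K. Lu, F. Luo, C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724.
6. J. Liu, W. Yu, Y. Li, Y. Chen, R. Ying, M. Yang, I. King. RAP: Radial-angular random projection for hyperbolic representations. arXiv:2611.34298.
7. A. Naor. Metric dimension reduction: A snapshot of the Ribe program. arXiv:1809.02376.
8. M. Skorski. Confidence-optimal random embeddings. arXiv:2104.05628.
9. S. Nölker. Isometric immersions of warped products. Differential Geom. Appl. 6 (1996).
10. R. Shimizu, Y. Mukuta, T. Harada. Hyperbolic neural networks++. ICLR 2021.
11. W. Chen et al. Fully hyperbolic neural networks. ACL 2022.
12. R. Rietz. A proof of the Grothendieck inequality. Israel J. Math. 19 (1974).
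13. L. Arosio, M. Fiacchi, S. Gontard, L. Guerini. The horofunction boundary of a Gromov hyperbolic space. arXiv:2012.09848.
14. M. Sion. On general minimax theorems. Pacific J. Math. 8 (1958).

## Appendix A. General Projections: Proofs

We first show that $\pi_{b,V}$ is well defined, and then compute the projected distances. Let $\epsilon=[n,n]$. Decompose $x=x_U+x_\perp$ with $x_U\in U$ and $x_\perp\in U^\perp$, and give $U^\perp$ the Euclidean product $-[\cdot,\cdot]$. Then $[x_U,x_U]=1+|x_\perp|^2$.

### A.1 Well-Definedness

*Proof of Proposition 3.1.* The vectors of $U$ with the same coordinates as $x$ are $x'=x_U-an$, for $a\in\mathbb R$. The condition $[x',x']=1$ reads
$$\epsilon a^2-2a[x,n]+|x_\perp|^2=0.$$
Put $q=[x',n]=[x,n]-a\epsilon$. We need exactly one solution with $q\ge0$, and we need it to be a future vector.

If $\epsilon=0$, then $q=[x,n]>0$ and the equation has one solution. If $\epsilon\ne0$, then $q$ determines $a$, and the equation is equivalent to
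$$q^2=[x,n]^2-\epsilon|x_\perp|^2.$$
The right side is nonnegative when $\epsilon<0$. When $\epsilon>0$ it is at least $\epsilon$, by the reverse Cauchy–Schwarz inequality for $x_U$ and $n$. So exactly one solution has $q\ge0$.

When $\epsilon\ge0$, this solution is future because $[x',n]>0$ and $[b,n]>0$. When $\epsilon<0$, the space $V=U\cap n^\perp$ contains a future timelike vector $v$, and $x'$ is future because $[x',v]=[x,v]>0$. ∎

### A.2 Base Point Independence

*Proof of Theorem 4.1(i).* Write $x'=\pi_{b,V}(x)$, so that $x=x'+a_xn+x_\perp$. Put
$$c_x=[x+x',n]=2[x',n]+a_x\epsilon.$$
Expanding $[x,x]=1$ gives $|x_\perp|^2=a_xc_x$.

We claim that $a_x,c_x\ge0$. If $\epsilon\ge0$, then $c_x>0$, and so $a_x\ge0$. If $\epsilon<0$, then $a_x<0$ would give $c_x>0$ and $a_xc_x<0$, which is impossible. Thus $a_x\ge0$. Now $c_x\ge0$ follows from $a_xc_x\ge0$ when $a_x>0$, and from $c_x=2[x',n]$ when $a_x=0$.

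With the same notation for $y$, the arithmetic-geometric mean inequality gives
$$[x,y]-[x',y']=\tfrac12(a_xc_y+a_yc_x)-x_\perp\cdot y_\perp\ge|x_\perp||y_\perp|-x_\perp\cdot y_\perp\ge0.$$
So $\pi_{b,V}$ is non-expanding. It is constant on fibers, so $d_{\mathbb H}(x',y')\le d_{\mathbb H}(z,w)$ for all $z\in F_V(x)$ and $w\in F_V(y)$. Equality holds at $z=x'$, $w=y'$. ∎

## Appendix B. Equidistant Projections: Distortion Analysis

Appendix B.1 collects elementary facts. Appendix B.2 bounds a single projected distance and proves Theorem 4.1(iii). Theorem 4.1(ii) is proved for $d\ge2K+2$ in Appendix B.3, and for $K\ge6$ in Appendix B.4.

### B.1 Preliminaries

Put
$$\kappa=\frac Kd,\qquad\delta=\frac Kd-\frac{K-1}{d-1}=\frac{d-K}{d(d-1)}.$$
For a pair $x,y$, write $D=d_{\mathbb H}(x,y)$ and $D_L=d_{\mathbb H}(\pi_L(x),\pi_L(y))$. For $s,t\ge0$ define
$$j(s)=\frac{\operatorname{arsinh}\sqrt s}{\sqrt s}=\int_0^1\frac{dz}{\sqrt{1+sz^2}},\qquad g(t)=\operatorname{arcosh}^2(1+t)=2t\,j(t/2)^2.$$
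The integral shows that $j$ is positive, decreasing and convex. Hence $g(t)/t$ is convex. At $t=\cosh D-1$ we have $g(t)=D^2$ and $g'(t)=2D/\sinh D$, so $g$ is increasing and strictly concave.

**Lemma B.1.** *Let $a:[0,\infty)\to[0,\infty)$ be continuous, with $a(0)=0$ and $\int_0^\infty a=\infty$. For every dataset there is a choice of origin such that $\sum_{x\in S}a(r_x)\,\omega_x=0$.*

*Proof.* The function $z\mapsto\sum_{x\in S}\int_0^{d_{\mathbb H}(z,x)}a$ is $C^1$ and tends to infinity as $z$ leaves compact sets. Take a minimizer as the origin. The gradient there is $-\sum_xa(r_x)\,\omega_x$. ∎

### B.2 A Single Distance

**Lemma B.2.** *Let $K\ge2$ and $x\ne y$. Let $h$ be the Euclidean distance from $0$ to the line through $k_x$ and $k_y$. There are functions $0\le\beta\le\nu\le1$ of $L$ such that $\beta$ has the law of Section 2.3 and*
$$\cosh D_L-1\ge\nu\,(\cosh D-1),\qquad\mathbb E(\nu-\beta)\ge\delta(1-h^2).\tag{2}$$

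*Proof.* The chord through $k_x$ and $k_y$ has endpoints
$$\xi=\cos\theta\,e_1+\sin\theta\,e_2,\qquad\eta=\cos\theta\,e_1-\sin\theta\,e_2,$$
where $e_1,e_2$ are orthonormal, $0<\theta\le\pi/2$ and $h=\cos\theta$. For a subspace $A\subset\mathbb R^d$ with orthogonal projection $P_A$, set
$$N(A)=\frac{|P_A\xi||P_A\eta|-P_A\xi\cdot P_A\eta}{1-\xi\cdot\eta}.$$
By Cauchy–Schwarz, $N$ is nonnegative and superadditive on orthogonal sums. It is therefore monotone under inclusion, and $N(\mathbb R^d)=1$.

Let $L'=L\cap e_1^\perp$, $\nu=N(L)$ and $\beta=N(L')$. Then $0\le\beta\le\nu\le1$. Since $1-\xi\cdot\eta=2\sin^2\theta$, we have $\beta=|P_{L'}e_2|^2$. The space $L'$ is a uniformly random $(K-1)$-dimensional subspace of $e_1^\perp$. So $\beta$ has the stated law, and $\mathbb E\beta=\kappa-\delta$.

*The first inequality.* The points $x,y$ lie in the span of the null vectors $(1,\xi)$ and $(1,\eta)$. Let $Q$ be the linear map on this plane that sends them to the null vectors $(|P\xi|,P\xi)$ and $(|P\eta|,P\eta)$. It multiplies the form $[\cdot,\cdot]$ by $\nu$, and the spatial part of $Qx$ is $P\bar x$. Thus
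$$1+|P\bar x|^2=1-\nu+(Qx)_0^2,$$
and likewise for $y$. By (1) and Cauchy–Schwarz,
$$\cosh D_L\ge1-\nu+(Qx)_0(Qy)_0-P\bar x\cdot P\bar y=1-\nu+\nu\cosh D.$$

*The second inequality.* Let $W(s)=|P(\cos s\,e_1+\sin s\,e_2)|$. Expanding squares gives
$$\nu=|Pe_2|^2-\frac{(W(\theta)-W(-\theta))^2}{4\sin^2\theta}.$$
The function $W$ is Lipschitz and $\pi$-periodic. Expand it in the functions $e^{2ims}$, $m\in\mathbb Z$. Parseval's identity and $|\sin2m\theta|\le|m|\,|\sin2\theta|$ give
$$\int_0^\pi(W(s+\theta)-W(s-\theta))^2\,ds\le\sin^22\theta\int_0^\pi W'(s)^2\,ds.$$
The law of $W$ is invariant under shifts of $s$. Taking expectations therefore gives
$$\mathbb E(W(\theta)-W(-\theta))^2\le\sin^22\theta\ \mathbb E\,W'(0)^2.$$
Almost surely $Pe_1$ is nonzero and spans the orthogonal complement of $L'$ in $L$. Hence
$$W'(0)^2=\frac{(Pe_1\cdot e_2)^2}{|Pe_1|^2}=|Pe_2|^2-\beta,$$
which has mean $\delta$. It follows that $\mathbb E\nu\ge\kappa-\delta\cos^2\theta$. Subtracting $\mathbb E\beta=\kappa-\delta$ finishes the proof. ∎

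*Proof of Theorem 4.1(iii).* We may assume $x\ne y$. By (2), $\sinh(D_L/2)\ge\sqrt\beta\,\sinh(D/2)$. Since $D_L\le D$ and $e^{-s}\sinh s$ is increasing,
$$e^{(D_L-D)/2}\ge\frac{\sinh(D_L/2)}{\sinh(D/2)}\ge\sqrt\beta.$$
Thus $D-D_L\le\log(1/\beta)$. ∎

By concavity of $g$, inequality (2) also gives $D_L^2\ge\beta D^2$. So for every $K$ (trivially for $K=1$) and every origin,
$$\mathbb E\,\sigma^2(\pi_L(S))\ge\frac{K-1}{d-1}\,\sigma^2(S).\tag{3}$$

### B.3 Explained Variance for $d\ge2K+2$

We first bound the variance of the input in terms of its radii.

**Lemma B.3.** *For every dataset and every choice of origin,*
$$\sigma^2(S)\le\frac1{|S|}\sum_{x\in S}g(\sinh^2r_x).$$

*Proof.* For $s\ge1$ let $G(s)=g(s-1)$, and let $I(s)=G(s)-sG'(s)$ be the intercept of the tangent line at $s$. As $G'$ is strictly decreasing, we can regard $I$ as a function of $\log G'(s)$. Its derivative in that variable is $-sG'(s)$.

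At $s=\cosh z$ we have $sG'(s)=2z\coth z$, which increases with $s$. So $-sG'(s)$ increases with $\log G'(s)$, and $I$ is a convex function of $\log G'(s)$.

Put $p_x=G'(x_0^2)$. Given $x,y$, choose $s$ with $G'(s)=\sqrt{p_xp_y}$. We use the concavity of $G$, and then the convexity just proved together with the arithmetic-geometric mean inequality:
$$\begin{aligned}
d_{\mathbb H}(x,y)^2=G([x,y])&\le I(s)+\sqrt{p_xp_y}\,(x_0y_0-\bar x\cdot\bar y)\\
&\le\tfrac12\big(I(x_0^2)+I(y_0^2)\big)+\tfrac12\big(p_xx_0^2+p_yy_0^2\big)-\sqrt{p_xp_y}\;\bar x\cdot\bar y\\
&=\tfrac12\big(G(x_0^2)+G(y_0^2)\big)-\sqrt{p_xp_y}\;\bar x\cdot\bar y.
\end{aligned}$$
Sum over $x,y\in S$. The last term contributes $-|\sum_x\sqrt{p_x}\,\bar x|^2\le0$, and $G(x_0^2)=g(\sinh^2r_x)$. ∎

*Proof of Theorem 4.1(ii) for $d\ge2K+2$.* Let $Z=|Pe|^2$ for a fixed unit vector $e$. Its law is $\operatorname{Beta}(\frac K2,\frac{d-K}2)$, so
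$$\mathbb EZ=\kappa,\qquad\frac{\mathbb EZ^2}{\mathbb EZ}=\frac{K+2}{d+2}\le\frac12.$$
Define
$$\Lambda(r)=\kappa^{-1}\sinh r\ \mathbb E\big[Z\,j(Z\sinh^2r)\big].$$
Apply Jensen's inequality under the probability measure with density $Z/\kappa$. Since $j$ is convex and decreasing, we get $\Lambda(r)\ge\sinh r\ j(\frac12\sinh^2r)$. Equivalently,
$$2\Lambda(r)^2\ge g(\sinh^2r).\tag{4}$$
In particular Lemma B.1 applies to $\Lambda$. Choose the origin so that $\sum_x\Lambda(r_x)\,\omega_x=0$.

The logarithm of $\pi_L(x)$ is the vector $X=j(|P\bar x|^2)P\bar x\in L$. By symmetry $\mathbb EX$ is a multiple of $\omega_x$. Taking the dot product with $\omega_x$ shows that
$$\mathbb EX=\kappa\Lambda(r_x)\,\omega_x.$$
Define $Y$ from $y$ in the same way. For every fixed unit vector $e$, Cauchy–Schwarz gives
$$\big(\mathbb E(X-Y)\cdot e\big)^2=\big(\mathbb E[(X-Y)\cdot Pe]\big)^2\le\kappa\,\mathbb E|X-Y|^2.$$
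Since the logarithm is non-expanding,
$$\mathbb ED_L^2\ge\mathbb E|X-Y|^2\ge\kappa^{-1}|\mathbb E(X-Y)|^2=\kappa\,|\Lambda(r_x)\omega_x-\Lambda(r_y)\omega_y|^2.$$
Average over $x,y\in S$. The cross terms vanish by the choice of origin. By (4) and Lemma B.3,
$$\mathbb E\,\sigma^2(\pi_L(S))\ge\frac\kappa{|S|}\sum_x2\Lambda(r_x)^2\ge\frac\kappa{|S|}\sum_xg(\sinh^2r_x)\ge\kappa\,\sigma^2(S).\qquad∎$$

### B.4 Explained Variance for $K\ge6$

In this range, the strict concavity of $g$ makes up the gap between (3) and $K/d$.

**Lemma B.4.** *If $K\ge6$, then for all $x,y\in\mathbb H^d$,*
$$\mathbb ED_L^2\ge\kappa D^2-2\delta\tanh^2r_x\,\tanh^2r_y\ \omega_x\cdot\omega_y.$$

*Proof.* The claim is clear for $x=y$. Otherwise use the notation of Lemma B.2 and its proof, and put
$$t=\cosh D-1,\qquad\tau=\tanh(D/2),\qquad u=tg'(t)=2D\tau=4\tau\operatorname{artanh}\tau.$$
Note that $u\le D^2$.

*Step 1: The gain from concavity.* The convex function $s\mapsto g(st)/s$ lies above its tangent at $s=1$. Hence
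$$g(\beta t)\ge\beta D^2+\beta(1-\beta)(D^2-u).$$
Since $g'\ge g'(t)$ on $[0,t]$, the first inequality in (2) gives
$$D_L^2\ge g(\nu t)\ge g(\beta t)+(\nu-\beta)u.$$
Because $d>K\ge6$,
$$\mathbb E[\beta(1-\beta)]=\frac{(K-1)(d-K)}{(d-1)(d+1)}=\frac{(K-1)d}{d+1}\,\delta\ge4\delta.$$
Taking expectations and using the second inequality in (2), we obtain
$$\mathbb ED_L^2\ge(\kappa-\delta)D^2+4\delta(D^2-u)+\delta(1-h^2)u=\kappa D^2+\delta\big(3(D^2-u)-h^2u\big).$$
Comparing power series term by term gives
$$\frac{3(D^2-u)}u=\sum_{m\ge1}\frac{3\tau^{2m}}{2m+1}\ge\sum_{m\ge1}\frac{\tau^{2m}}{2m-1}=\frac u4.$$
Therefore
$$\mathbb ED_L^2\ge\kappa D^2+\delta\big(u^2/4-h^2u\big).\tag{5}$$

*Step 2: Geometry in Klein coordinates.* Put $T=|k_x||k_y|$, $c=\omega_x\cdot\omega_y$ and $\ell=|k_x-k_y|>0$. By (5), it suffices to show
$$u^2/4-h^2u+2T^2c\ge0.\tag{6}$$
If $T=0$, then $h=0$ and (6) holds. Assume $T>0$.

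The chord through $k_x,k_y$ has the parametrization $s\mapsto\cos\theta\,e_1+\sin\theta\tanh s\,e_2$ by hyperbolic arc length. If $s-s'=D$, then
$$\tanh s-\tanh s'=\frac{2\sinh D}{\cosh D+\cosh(s+s')}\le2\tau.$$
Hence $\ell\le2\tau$, and
$$u\ge4\tau^2\ge\ell^2\ge2T(1-c).$$
Computing the area of the triangle $0,k_x,k_y$ in two ways gives $h^2\ell^2=T^2(1-c^2)$. Since $T(1-c)\le\ell^2/2$, it follows that $h^2\le T(1+c)/2$.

Write $u=2Tz$, so that $z\ge1-c$. The left side of (6) is at least
$$T^2\big(z^2-(1+c)z+2c\big)=T^2\big((z-1)(z-c)+c\big).$$
This is nonnegative in each of the three possible cases:

- If $c\le0$, then $z-1\ge-c\ge0$ and $z-c\ge1$, so $(z-1)(z-c)\ge-c$.
- If $c>0$ and $z\ge1$, then $(z-1)(z-c)\ge0$.
- If $c>0$ and $z<1$, then $(1-z)(z-c)\le1-z\le c$. ∎

*Proof of Theorem 4.1(ii) for $K\ge6$.* Choose the origin by Lemma B.1 with $a(r)=\tanh^2r$. Average Lemma B.4 over $x,y\in S$. Its last term has average zero. ∎

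## Appendix C. Optimality: Proofs

Appendices C.1 and C.2 prove the two parts of Theorem 5.1, and Appendix C.3 proves Theorem 5.2.

For a probability measure $\mu$ with finite second moment on $\mathbb R^d$ or $\mathbb H^d$, let $\sigma^2(\mu)$ be the mean squared distance between two independent samples. The triangle inequality gives $|\sigma(\mu)-\sigma(\mu')|\le2W_2(\mu,\mu')$, where $W_2$ is the quadratic Wasserstein distance. Non-expanding maps do not increase $W_2$, and uniform measures on datasets are dense for $W_2$. So $\mu$ can be replaced by a dataset while changing $\sigma(\mu)$ and $\sigma(f_*\mu)$ arbitrarily little, uniformly over all non-expanding $f$.

### C.1 Explained Variance

*Proof of Theorem 5.1(i).* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, so that $\sigma^2(\gamma)=2d$. By the Gaussian Poincaré inequality, a real 1-Lipschitz function has variance at most $1$ under $\gamma$. Thus $\sigma^2(\varphi_*\gamma)\le2K$ for every non-expanding $\varphi:\mathbb R^d\to\mathbb R^K$.

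By the approximation above, there is a dataset $S_0\subset\mathbb R^d$ such that all these maps satisfy
$$\sigma^2(\varphi(S_0))\le(K/d+\varepsilon/2)\,\sigma^2(S_0).$$
By Kirszbraun's extension theorem, this also holds for non-expanding maps defined only on $S_0$.

Let $S=\exp_o(RS_0)$, and let $f:\mathbb H^d\to\mathbb H^K$ be non-expanding. The sets $S$ and $f(S)$ lie in balls of radius $O(R)$ about $o$ and $f(o)$. As $R\to0$, the logarithms at these centers distort distances on those balls by a factor $1+o(1)$, independent of $f$. So the map
$$v\mapsto R^{-1}\log_{f(o)}f(\exp_o(Rv))$$
is $(1+o(1))$-Lipschitz on $S_0$. Hence $\sigma^2(f(S))\le(1+o(1))(K/d+\varepsilon/2)\,\sigma^2(S)$, uniformly in $f$. Take $R$ small. ∎

### C.2 Additive Loss

We extend a non-expanding map to the sphere at infinity and differentiate it there. For $\xi\in\mathbb S^{d-1}$, put $x_R(\xi)=(\cosh R,\sinh R\,\xi)$. Let $\mathcal F$ be the set of non-expanding maps $\mathbb H^d\to\mathbb H^K$ that send the origin to the origin. Composing with an isometry of $\mathbb H^K$ does not change the loss, so it suffices to treat $f\in\mathcal F$.

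**Lemma C.1.** *For $f\in\mathcal F$ there are Borel maps $w:\mathbb S^{d-1}\to[0,1]$ and $\phi:\mathbb S^{d-1}\to\mathbb S^{K-1}$ such that, for all $\xi\ne\eta$,*
$$\lim_{R\to\infty}e^{-\operatorname{loss}_f(x_R(\xi),x_R(\eta))}=\rho(\xi,\eta):=w(\xi)w(\eta)\frac{|\phi(\xi)-\phi(\eta)|^2}{|\xi-\eta|^2}\le1.$$

*Proof.* Put $y_R(\xi)=f(x_R(\xi))/\cosh R$. The quantity $R-d_{\mathbb H}(o,f(x_R(\xi)))$ is nonnegative and nondecreasing in $R$. Hence the time coordinate of $y_R(\xi)$ converges to some $w(\xi)\in[0,1]$, and $y_R(\xi)$ is bounded. Moreover,
$$0<[y_R(\xi),y_{R'}(\xi)]\le\frac{\cosh(R-R')}{\cosh R\cosh R'}=1-\tanh R\tanh R'.$$
So the limit points of $y_R(\xi)$ are null, mutually orthogonal, and have the same time coordinate. They therefore coincide. Write the limit as $w(\xi)(1,\phi(\xi))$, giving $\phi$ a fixed value where $w=0$. Both maps are Borel, because each $y_R$ is continuous.

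Let $D$ be the distance between $x_R(\xi)$ and $x_R(\eta)$, and let $D'$ be the distance between their images. Then
$$\frac{2\cosh D}{\cosh^2R}\to|\xi-\eta|^2,\qquad\frac{2\cosh D'}{\cosh^2R}\to w(\xi)w(\eta)|\phi(\xi)-\phi(\eta)|^2.$$
Since $|2\cosh s-e^s|\le1$ for $s\ge0$, we get $e^{D'-D}\to\rho(\xi,\eta)$. The limit is at most $1$ because $D'\le D$. ∎

**Lemma C.2.** *Let $K\ge2$ and $f\in\mathcal F$, and let $\Phi$ be bounded, continuous and nondecreasing on $[0,\infty]$. Let $\xi$ be uniform on $\mathbb S^{d-1}$, and let $\eta$ be uniform in the cap of radius $\varepsilon$ about $\xi$. Then*
$$\liminf_{\varepsilon\to0}\mathbb E\,\Phi\big(\log(1/\rho(\xi,\eta))\big)\ge\mathbb E\,\Phi(\log(1/\beta)).$$

*Proof.* By Fatou's lemma, it suffices to prove the inequality for almost every fixed $\xi$. If $w(\xi)=0$, then $\rho(\xi,\cdot)=0$ and the inequality holds.

For a positive integer $m$, the bound $\rho\le1$ shows that $\phi$ is $m$-Lipschitz on $E_m=\{w>1/m\}$. Extend this restriction to a Lipschitz map $\phi_m:\mathbb S^{d-1}\to\mathbb R^K$. At almost every $\xi\in E_m$, the following hold:

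- The map $\phi_m$ is differentiable at $\xi$, by Rademacher's theorem.
- As $\varepsilon\to0$, $w(\eta)\to w(\xi)$ in probability, by Lebesgue's differentiation theorem. In particular $\Pr(\eta\in E_m)\to1$.

Fix such a $\xi$, and let $A$ be $w(\xi)$ times the derivative of $\phi_m$ at $\xi$. The unit tangent vector $v$ at $\xi$ pointing to $\eta$ is uniform on the unit sphere of the $(d-1)$-dimensional tangent space. We have
$$\rho(\xi,\eta)-|Av|^2\to0\quad\text{in probability.}\tag{7}$$
As $\rho\le1$, the operator norm of $A$ is at most $1$.

Since $|\phi|=1$, every $\eta\in E_m$ satisfies
$$\phi(\xi)\cdot(\phi(\eta)-\phi(\xi))=-\tfrac12|\phi(\eta)-\phi(\xi)|^2=O(|\eta-\xi|^2).$$
Dividing by $|\eta-\xi|$ and letting $\varepsilon\to0$ gives $\phi(\xi)\cdot Av=0$ for almost every $v$. So $A$ has rank at most $K-1$.

Let $\Pi$ be the orthogonal projection onto a $(K-1)$-dimensional subspace of the tangent space that contains $(\ker A)^\perp$. Then $|Av|^2\le|\Pi v|^2$, and $|\Pi v|^2$ has the law of $\beta$. Together with (7), this proves the lemma. ∎

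*Proof of Theorem 5.1(ii).* A nondecreasing left-continuous function is an increasing limit of bounded, continuous, nondecreasing functions. By monotone convergence we may assume that $\Phi$ is of the latter kind, and we extend it continuously to $\infty$.

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact and metrizable for locally uniform convergence. For a Borel probability measure $\mu$ on $\mathcal F$ and a finitely supported distribution $\lambda$ on pairs, put
$$J(\mu,\lambda)=\iint\Phi(\operatorname{loss}_f(x,y))\,d\mu(f)\,d\lambda(x,y).$$
Sample $\xi,\eta$ as in Lemma C.2. For every $\mu$, $R$ and $\varepsilon$,
$$\sup_\lambda J(\mu,\lambda)\ge\int\mathbb E\,\Phi\big(\operatorname{loss}_f(x_R(\xi),x_R(\eta))\big)\,d\mu(f).$$
First let $R\to\infty$, using Lemma C.1 and dominated convergence. Then let $\varepsilon\to0$, using Lemma C.2 and Fatou's lemma. This gives
$$\sup_\lambda J(\mu,\lambda)\ge\mathbb E\,\Phi(\log(1/\beta))\quad\text{for every }\mu.$$

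The minimax theorem [14] allows infimum and supremum to be exchanged for a separately continuous, separately affine function on a product of convex sets, one of which is compact. It applies to $J$, with the weak topology for $\mu$ and total variation for $\lambda$. Hence $\sup_\lambda\inf_\mu J(\mu,\lambda)>c$. Choose $\lambda$ with $\inf_\mu J(\mu,\lambda)>c$, and take $\mu$ to be the point mass at any $f$. ∎

### C.3 Ideal Directions

*Proof of Theorem 5.2(i).* Fix distinct unit vectors $\xi_1,\dots,\xi_m$ with $m\ge2$, and let $S=\{x_R(\xi_1),\dots,x_R(\xi_m)\}$. As $R\to\infty$, each of the $m(m-1)$ ordered pairs of distinct points has distance $2R+O(1)$.

For an ideal point $p$, the projected distance is $|B_p(x)-B_p(y)|$, and
$$B_p(x_R(\xi_i))=\log(\cosh R-\sinh R\ p\cdot\xi_i).$$
For all but at most one index, $|p-\xi_i|$ is at least half the minimum separation of the $\xi_i$. For those indices the value above is $R+O(1)$, uniformly in $p$. So all but $2(m-1)$ ordered pairs have projected distance $O(1)$, and the others have projected distance at most $2R$.

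The explained fraction is therefore at most $2/m+o(1)$, uniformly in $p$. Let $R\to\infty$ and then $m\to\infty$. ∎

*Proof of Theorem 5.2(ii).* Fix $R>0$, and let $\mu$ be the law of $x=x_R(\xi)$ for uniform $\xi$. The dot product of two independent samples of $\xi$ tends to zero in probability as $d\to\infty$. Hence $\sigma^2(\mu)\to g(\sinh^2R)$.

Let $V$ be spanned by $K\ge2$ independent ideal directions. It contains a timelike vector, so the orthogonal projection of $o$ onto $V$ is a positive multiple of a point $z\in\mathbb H^d$. The space $V\cap z^\perp$ is orthogonal to both $o$ and $z$. After an orthogonal transformation of $\mathbb R^d$, which preserves $\mu$, we may assume that
$$z=(\cosh a,\sinh a\,e_1),\qquad V=\operatorname{span}\big(z,(0,e_2),\dots,(0,e_K)\big),\qquad a\ge0.$$
In an orthonormal basis of $U$, the projection of $x$ has coordinates $\big(Z,w,\sqrt{Z^2-1-|w|^2}\big)$, where
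$$Z=\cosh R\cosh a-\sinh R\sinh a\ \xi_1,\qquad w=\sinh R\,(\xi_2,\dots,\xi_K).$$
It depends only on $\zeta=(\xi_1,\dots,\xi_K)$. Near $\zeta=0$, the hyperbolic metric pulls back to
$$|dw|^2+\frac{(1+|w|^2)\,dZ^2-2Z\,dZ\,(w\cdot dw)+(w\cdot dw)^2}{Z^2-1-|w|^2}.\tag{8}$$

At $\zeta=0$, the denominator is $\cosh^2R\cosh^2a-1\ge\cosh^2R\sinh^2a$. So at that point (8) is at most the positive definite form
$$q=\tanh^2R\ d\xi_1^2+\sinh^2R\sum_{i=2}^Kd\xi_i^2.$$
Now divide the numerator and denominator in (8) by $\cosh^2a$. Their coefficients become polynomials in $\zeta$, $\tanh a$ and $1/\cosh a$, independent of $d$. The new denominator is at least $\sinh^2R$ at $\zeta=0$. Consequently, for each $\varepsilon>0$ there is a ball $B$ about $0$ in $\mathbb R^K$, independent of $a$ and $d$, on which (8) is at most $(1+\varepsilon)q$.

If two samples have $\zeta,\zeta'\in B$, the segment between $\zeta$ and $\zeta'$ shows that their squared projected distance is at most $(1+\varepsilon)\,q(\zeta-\zeta')$. In every case it is at most $4R^2$. Since $\mathbb E|\zeta|^4=O(d^{-2})$, we have $\Pr(\zeta\notin B)=O(d^{-2})$. Also $\mathbb E(\xi_i-\xi_i')^2=2/d$. Therefore, uniformly in $V$ and $b$,
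$$\sigma^2\big((\pi_{b,V})_*\mu\big)\le\frac{2(1+\varepsilon)}d\big(\tanh^2R+(K-1)\sinh^2R\big)+O(d^{-2}).$$

Approximate $\mu$ by datasets, let $d\to\infty$, and then let $\varepsilon\to0$. For every $R>0$ we obtain
$$\limsup_{d\to\infty}d\,\alpha(K,d)\le\frac{2\big(\tanh^2R+(K-1)\sinh^2R\big)}{g(\sinh^2R)}.$$
As $R\to0$, the numerator is $2KR^2+\frac23(K-3)R^4+O(R^6)$ and the denominator is $2R^2+\frac13R^4+O(R^6)$. The quotient is
$$K+\frac{K-6}6R^2+O(R^4),$$
which is less than $K$ when $K\le5$ and $R$ is small. For $K=2$, the choice $\sinh R=1$ gives $3/\operatorname{arcosh}^2(2)<1.74$. ∎
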